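# Fully Dynamic Influence Maximization on Undirected Networks: Subpolynomial Update Time per Seed at Typical Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization under independent cascades while edges are inserted and deleted. On directed networks, SETH rules out any constant approximation in time $n^{1-\Omega(1)}$ per update. We show that undirected networks are different. For fixed $\epsilon$ and any oblivious update sequence, we give an algorithm with amortized update time $k\,n^{o(1)}$ that reports $k$ seeds in time $k^2n^{o(1)}$. Their expected spread is at least $1-1/e-\epsilon$ times the optimum of the same network with all transmission rates scaled by $1-\Delta$, where $\Delta$ may be as small as $\exp(-\log^{1/7}n)$. In the symmetric logistic hyperparametric model of fixed dimension, the guarantee holds at each time against the unscaled optimum, for all but an $o(1)$ fraction of the intercepts. It extends to the max–min objective with polylogarithmically more seeds.

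## 1 Introduction

Influence maximization (IM) asks for $k$ nodes of a network that start the largest expected cascade (Kempe, Kleinberg, and Tardos 2003). In applications, links come and go, and their strengths are known only through an estimated model. Saha, Cautis, Xiao, and Lakshmanan (2024) treat both issues together. Their edge probabilities depend on features and an uncertain hyperparameter, and they ask for a guaranteed seed set at a cost well below recomputation.

Their algorithm, RIME, does well in experiments but leaves the theoretical question open. Its ratio contains a loss term that is measured rather than bounded. Its stated update time is polynomial in the network size, with an exponent that grows with the dimension.

Some such weakness is unavoidable. Peng (2021) showed that, under SETH, fully dynamic IM on directed networks needs $n^{1-o(1)}$ amortized time for any constant approximation. Directions are essential to his construction: many candidates point to the same few nodes without influencing one another. Contact networks, friendship networks and the drone networks that motivate RIME are often symmetric. We therefore ask:

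*On undirected networks, can a provably good seed set be maintained under arbitrary insertions and deletions, in far less than linear time?*

The answer is yes, provided that the hyperparameter is typical or the benchmark is very slightly weakened. Uncertainty in the hyperparameter turns out to be useful here, because a network cannot be close to critical at most of its values.

**Organization & Contributions.** After discussing earlier work (§2) and defining the problem (§3), we give the algorithm (§4.1) and analyze it (§4.2). All results are for undirected networks and oblivious updates, and hold in expectation at each time.

- **Theorem 1** gives the ratio $1-1/e-\epsilon$ with $k$ seeds, amortized update time $k\,n^{o(1)}$ and query time $k^2n^{o(1)}$. The benchmark is the optimum with rates scaled by $1-o(1)$. Topology, edge probabilities and cascade lengths are unrestricted.
- **Corollary 1** removes the scaling for most intercepts of the logistic model, and treats the robust objective with extra seeds.

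To our knowledge, this is the first constant-factor guarantee for fully dynamic independent cascades on general undirected networks whose update and query times are both sublinear, even for $k=1$.

The main idea is that many nodes are interchangeable as seeds, up to their probability of being attached to the rest of the network. We prove this with a covariance inequality for percolation (Lemma 1). We then show that large groups of such nodes can be found quickly, and that few groups are disturbed by deletions (Lemma 3).

## 2 Related Work

**Influence Maximization.** Reverse influence sampling (Borgs et al. 2014) solves static IM in time $\tilde O(k(n+m))$ on networks with $m$ edges. Seddighin (2026) and Zhang (2026) removed the factor $k$, so recomputation costs $\tilde O(n+m)$. On static undirected networks, ratios slightly above $1-1/e$ are possible (Khanna and Lucier 2014).

**Robust IM.** He and Kempe (2016) showed that robust objectives need extra seeds in general. Kalimeris, Kaplun, and Singer (2019) gave a static algorithm for hyperparametric models with $\tilde O(dk/\epsilon^2)$ seeds. RIME builds on it.

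**Dynamic IM.** Ohsaka et al. (2016) maintain reverse reachable sets, without a sublinear worst-case bound. Peng (2021) obtains $k\cdot\mathrm{polylog}(n)$ amortized time for insertions only. Dynamic submodular maximization (Lattanzi et al. 2020) changes the ground set of a fixed function, whereas an edge update changes the function itself.

**Techniques.** Gladkov and Zimin (2024) prove three-point percolation inequalities by resampling clusters, a device we use in Lemma 2. We recall a qualitative form of Lemma 1 being conjectured in that line of work (see also Gladkov 2024). Lemma 3 is in the spirit of the sampling lemma of Karger, Klein, and Tarjan (1995). Lemma 8 adapts an argument of Hutchcroft (2020), which uses the ghost field of Aizenman and Barsky (1987). Rebuilding at several levels is standard for dynamic vertex sparsifiers (Chen et al. 2020).

## 3 Preliminaries

### 3.1 Diffusion Models and Influence Functions

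Let $G$ be a simple undirected graph on a set $V$ of $n$ nodes, with edge probabilities $p_e$. In the independent cascade model, each edge is *live* independently with probability $p_e$. The components of the live graph are its *clusters*, and the seeds influence the clusters that they meet.

We couple different transmission rates. A *sample* gives each edge an independent clock $\xi_e$ with $\Pr(\xi_e>\beta)=(1-p_e)^\beta$. The edge is live at *strength* $\beta$ if $\xi_e\le\beta$. Write $C_\beta(S)$ for the union of the clusters meeting $S$, and
$$\sigma_\beta(S)=\mathbb E|C_\beta(S)|,\qquad \mathrm{OPT}_\beta=\max_{|S|\le k}\sigma_\beta(S).$$
The true network has strength $1$. At strength $1-\Delta$, every probability is still at least $(1-\Delta)p_e$. We write $X\leftrightarrow Y$, and say that $X$ and $Y$ are *joined*, if some cluster meets both.

Given the clusters meeting a set, the edges disjoint from them keep their original law. An edge known not to be live at strength $\beta$ is live at $\beta+\ell$ with probability at least $\ell p_e$, for $\ell\le1$. We also use four published inequalities.

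- **Harris (1960).** Increasing events are positively correlated.
- **BK** (van den Berg and Kesten 1985). Increasing events occur on disjoint sets of edges with probability at most the product of their probabilities.
- **BHK** (van den Berg, Häggström, and Kahn 2006, Theorem 1.4). Conditioned on $a\not\leftrightarrow c$, the events $a\leftrightarrow b$ and $c\leftrightarrow y$ are negatively correlated.
- **OSSS** (O'Donnell et al. 2005; see Hutchcroft 2020, Theorem 2.2). Let $F,g$ be $\{0,1\}$-valued, with $g$ increasing. If a decision tree computes $F$ and queries $e$ with probability $\delta_e$, then $\mathrm{Cov}(F,g)\le\sum_e\delta_e\,\mathrm{Cov}(g,\mathbf 1[e\text{ live}])$.

### 3.2 Robust Influence Maximization

In the symmetric logistic model, each undirected edge has one feature vector $x_e\in[-1,1]^d$, and
$$p_e=1/\bigl(1+\exp(-\theta_0-\theta^\top x_e)\bigr).$$
Here $\theta\in\Theta=[-B,B]^d$, and $\theta_0$ is an intercept. We denote the spread and its optimum by $\sigma^{\theta,\theta_0}$ and $\mathrm{OPT}^{\theta,\theta_0}$. The robust optimum is $\mathrm{ROB}^{\theta_0}=\max_{|S|\le k}\min_{\theta\in\Theta}\sigma^{\theta,\theta_0}(S)$.

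### 3.3 Dynamic Diffusion Networks

The graph starts with no edges. An update inserts an edge with its probability, or deletes an edge. Removing a node amounts to deleting its edges. The sequence is *oblivious*: it does not depend on the algorithm's random choices. Each sample gives a new clock to every inserted edge. Arithmetic on probabilities has unit cost.

### 3.4 Problem Statement and Hardness

**Problem 1.** Given $k\le n$ and $\epsilon,\Delta\in(0,1/4]$, process the updates and, when queried, return $S$ with $|S|\le k$ and $\mathbb E\,\sigma_1(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_{1-\Delta}$.

The slack $\Delta$ does not evade Peng's lower bound for directed networks. His reduction can be run with $k=1$ and all probabilities equal to $1$, and then the strength has no effect.

## 4 Solution

### 4.1 Algorithm

We run the greedy algorithm on a short list of candidates. Fix a scale $s\ge2$. Let the *ghost set* $\mathcal G$ contain each node independently with probability $1/s$. For a strength $\beta$ and a seed set $S$, put
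$$f(x)=\Pr\nolimits_\beta(x\leftrightarrow\mathcal G,\ x\not\leftrightarrow S).$$
A cluster of size $c$ meets $\mathcal G$ with probability $\phi(c)=1-(1-1/s)^c$. We have $s\phi(c)\le c$, and $s\phi(c)\ge(1-\epsilon)c$ for $c\le\epsilon s$. Thus $sf(x)$ is a truncated marginal gain. A *candidate structure* maintains a short list in which some node nearly matches the gain of any given node.

**Parameters.** Let $C$ be a large constant. Set
$$K=\lceil\epsilon^{-1}\log_2 n\rceil,\quad D=\frac{\Delta}{2K},\quad \mu=\frac{\epsilon^3D}{12\ln(n+1)},\quad\eta=\epsilon\mu,$$
$$L=\lceil\log^{1/3}n\rceil,\quad \Lambda=\lceil n^{1/L}\rceil,\quad\delta=\lceil CL/\eta\rceil^{-2},\quad R=\lceil C\delta^{-4}\log n\rceil,$$
$$w=2\lceil(L/\epsilon)\ln(2/\delta)\rceil,\quad J=10Rw/\delta,\quad\Gamma=\lceil J^L/D\rceil,\quad\kappa=\Gamma^{13},$$
$$z_j=\Lambda\kappa^{2(w-j)}\ \ (0\le j\le w),\qquad b_j=z_j/\kappa\ \ (0\le j<w),\qquad\rho=z_0^3.$$
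The number $\Gamma$ exceeds $R$, $w$, $\delta^{-4}$ and $\log n$. We write $\Psi$ for any fixed power of $\rho$, so that
$$\Psi=\exp\Bigl(O\bigl(\epsilon^{-1}\log^{2/3}n\cdot\log^2\tfrac{\log n}{\epsilon\Delta}\bigr)\Bigr).\tag{1}$$

**Levels and phases.** A candidate structure is given $s$ and an interval $[\beta_-,\beta_+]\subseteq[1/2,1]$ of length $D$. It keeps lists $\mathcal N_0=V,\mathcal N_1,\dots$ with $|\mathcal N_i|\le M_i=n\Lambda^{-i}$. Level $i$ produces $\mathcal N_i$ from $\mathcal N_{i-1}$, and exists only if $M_{i-1}\ge k\rho$. So there are at most $L$ levels.

Fix a level $i$. Write $M=M_{i-1}$, $M'=M_i$ and $T=\lfloor M/\rho\rfloor$. The level starts a new *phase* when any of the following happens:

- level $i-1$ starts a new phase;
- more than $T$ updates have occurred in the phase;
- $\mathcal N_{i-1}$ has gained more than $M'/4$ nodes in the phase.

Let $G^0$ be the graph at the start of the phase and $G$ the current graph. Let $H$ be $G^0$ minus the edges deleted since then. Let $Y$ be the set of endpoints of the edges updated since then.

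Put $\ell=DJ^{-i}$. A *window* is an interval $[a,a+3\ell]\subseteq[\beta_-,\beta_+]$ with $a\in\beta_-+\ell\mathbb Z$, and we name it by $a$. Both $1/\ell$ and the number of windows are at most $\Gamma$. The window *of* a strength $\beta$ is the one with $a+2\ell\le\beta<a+3\ell$. It exists unless $\beta<\beta_-+2\ell$.

**Starting a phase.** Empty $\mathcal N_i$ and set $N=\mathcal N_{i-1}$. While $|N|>M'/4$, run a *round* (Algorithm 1), at most $\lceil\log_2n\rceil$ times. A round puts a few representatives into $\mathcal N_i$ and *rejects* some nodes, which form the next $N$. Add the final $N$ to $\mathcal N_i$.

For each level and round number there are $R$ *test samples* and $R$ *guide samples*. All are independent and are kept for the whole run. The following definitions refer to $G^0$ and to the round's set $N$.

- A cluster is *big* if it has at least $z_0$ nodes of $N$. It is *$j$-anchored* if it has at least $z_j$ nodes of $N$ or at least $\delta^3s$ nodes in all. A node inherits these properties from its cluster.
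- The *score* of $x$ at strength $\beta$ is the mean of $\phi(|C_\beta(x)|)$ over the test samples.
- A node is *steady* for window $a$ if, between strengths $a$ and $a+3\ell$, its score rises by at most $\delta$ and none of the above properties changes in any test sample.
- For each guide sample and each big cluster at strength $a$, list the cluster's nodes of $N$ along an Euler tour of a spanning tree. Cut the list into runs of $b_j$ nodes, the last possibly shorter. These runs are the *$j$-blocks* of window $a$. They are nested as $j$ grows. Each guide sample gives at most $2|N|/b_j$ of them per window.
- A *loner* for $a$ is a steady node of $N$ that lies in no block of $a$.

> **Algorithm 1: Round.** For $j=0,\dots,w-1$, do steps 1–4 for every window $a$ and every $j$-block $I$ of $a$. A member of $I$ is *eligible* if it is steady for $a$ and was not rejected at a smaller $j$.
>
> 1. Pick $\delta^{-2}$ eligible members greedily (all of them, if there are fewer), to maximize the number of test samples in which a picked node is $j$-anchored at strength $a$. Call this sequence the *cover* of $I$.
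> 2. If $j\ge1$, add to $\mathcal N_i$ the eligible member that is $(j-1)$-anchored at strength $a$ in the most test samples. It is the *representative* of $I$.
> 3. Call $I$ *split* if, in some test sample, two members are $j$-anchored at strength $a$ but are not joined at $a+\ell$. Reject all members of a split block.
> 4. Reject each node of $N$ whose cluster at strength $a+3\ell$, in some test sample, meets the cover and is not $(j+1)$-anchored.
>
> Finally, for each window $a$, add to $\mathcal N_i$ the $\lceil M'/\kappa\rceil$ loners of highest score at strength $a$ (all of them, if there are fewer).

**During a phase.** Two kinds of event can invalidate a round's work.

- A set $X$ *wakes* $v\in N$ if, for some window $a$ and test sample, a non-big cluster of $G^0$ at strength $a+3\ell$ meets $X$ and contains either $v$ or a member of a $0$-block of $a$ containing $v$.
- A $0$-block of $a$ is *broken* if, in some test sample, two members are joined in $G^0$ at strength $a+\ell$ but not in $H$ at strength $a+2\ell$.

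We add to $\mathcal N_i$ all nodes woken by $Y$, all members of broken blocks, and all new members of $\mathcal N_{i-1}$. An addition that would make $|\mathcal N_i|>M'$ is discarded, and we then say that the phase has *overflowed*.

Given $S$, the structure returns a list $\mathcal C$. It consists of the last $\mathcal N_i$ and all nodes that $S$ wakes, in any round of any level.

> **Algorithm 2: Find-Seeds.**
>
> *Setup.* Divide $[1-\Delta,1]$ into $K$ equal intervals and choose one, $[\beta_0,\beta_0+2D]$, at random. Put $\beta_-=\beta_0+D$ and $\beta_+=\beta_0+2D$. Choose $\beta$ uniformly from $\beta_-+DJ^{-L}\{0,\dots,J^L-1\}$. For each $j<k$, keep an independent candidate structure for every power of two $s\in[2,2n/\mu]$. Also keep $O(\eta^{-2}\log(n/\eta))$ independent evaluation samples for each $j$.
>
> *Query.* Let $S_0=\emptyset$. For $j=0,\dots,k-1$, give $S_j$ to the structures of index $j$. For each $s$ and each returned $u$, compute from the evaluation samples an estimate $\hat f_s(u)$ of $f(u)$ for $(s,\beta,S_j)$. Form $S_{j+1}$ by adding the node of the pair $(s,u)$ that maximizes $s(\hat f_s(u)-\eta)$. Return $S_k$.

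### 4.2 Analysis

We first prove three facts about percolation on an arbitrary undirected graph. The first says that if $v$ rarely reaches $A$ without reaching $U$, then $U$ behaves like a cut vertex.

**Lemma 1.** *For any node $v$ and sets $U,A$,*
$$\mathrm{Cov}(v\leftrightarrow U,\ U\leftrightarrow A)\le3\sqrt{\Pr(v\leftrightarrow A,\ v\not\leftrightarrow U)}.$$

*Proof.* Let $\varepsilon_0$ be the probability under the root. The claim is immediate unless $\{v\},A,U$ are nonempty and disjoint. Contract them to nodes $a,b,c$. The events $a\not\leftrightarrow c$ and $b\not\leftrightarrow\{a,c\}$ differ from $v\not\leftrightarrow U$ and $U\not\leftrightarrow A$ with probability at most $\varepsilon_0$ each. So it suffices to bound their covariance by $\sqrt{\varepsilon_0}$.

Explore the cluster of $a$, each time querying a new edge that leaves the set reached so far. Stop when $b$ or $c$ is reached or no such edge remains. Track the conditional probabilities
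$$h=\Pr(a\not\leftrightarrow c),\qquad g=\Pr(b\not\leftrightarrow\{a,c\}),\qquad r=\Pr(a\leftrightarrow b,\ a\not\leftrightarrow c).$$
These are martingales, $r\le h$, and initially $r\le\varepsilon_0$.

Consider a query of an edge with probability $p$ and outer end $y$. Superscript $1$ denotes the outcome that it is live, and $0$ that it is not. Set
$$\alpha=h^0-h^1=\Pr\nolimits^0(a\not\leftrightarrow c,\ y\leftrightarrow c),\qquad\alpha'=g^0-g^1=\Pr\nolimits^0(y\leftrightarrow b,\ b\not\leftrightarrow\{a,c\}).$$
When we stop, one of the two events is determined. Hence their covariance is $\mathbb E\sum p(1-p)\alpha\alpha'$, summed over the queries.

Queries with $h^0=0$ contribute nothing. For the others,
$$r^1-r^0=\Pr\nolimits^0(y\leftrightarrow b,\ b\not\leftrightarrow\{a,c\},\ a\not\leftrightarrow c)-\Pr\nolimits^0(a\leftrightarrow b,\ a\not\leftrightarrow c,\ y\leftrightarrow c).$$
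The first term is at least $h^0\alpha'$, as we see by conditioning on the cluster of $b$. The second is at most $r^0\alpha/h^0$ by BHK. Therefore
$$r^1\ge r^0h^1/h^0+h^0\alpha'.$$
If $h^1=0$, this forces $\alpha'=0$. Otherwise the expected increase of $r^2/h$ is
$$p(1-p)\frac{h^0h^1}{h}\Bigl(\frac{r^1}{h^1}-\frac{r^0}{h^0}\Bigr)^2\ge p(1-p)\,h^0\alpha'^2.$$
By convexity, $r^2/h$ never decreases in expectation (take $0/0=0$). It is at most $r$. So $\mathbb E\sum p(1-p)h^0\alpha'^2\le\varepsilon_0$.

The function $x\ln x$ has second derivative at least $1/h^0$ on $[h^1,h^0]$, and its values lie in $[-1/e,0]$. Applying it to $h$ gives $\mathbb E\sum p(1-p)\alpha^2/h^0\le2/e$. Cauchy–Schwarz finishes the proof. ∎

The next lemma compares two seeds. For $S\subseteq A$, write $f_A(x)=\Pr(x\leftrightarrow A,\ x\not\leftrightarrow S)$. Given nodes $u,v$ and sets $U,U'$, put $W=U\cup\{u,v\}$. Let $\mathcal E$ be the event that

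- (a) $v\leftrightarrow A$ implies $v\leftrightarrow U$;
- (b) every node of $W$ joined to $A$ is joined to $U'$;
- (c) at most one cluster meets both $W$ and $U'$;
- (d) at most one cluster meets both $U'$ and $A$.

**Lemma 2.** *Let $\varepsilon_0=\Pr(\mathcal E^c)$. There is $\lambda\in[0,1]$ with*
$$f_A(v)\le\lambda\Pr(v\leftrightarrow U)+4\sqrt{\varepsilon_0},\qquad f_A(u)\ge\lambda\Pr(u\leftrightarrow U')-6\sqrt{\varepsilon_0}.$$

*Proof.* Let $\mathcal B=\{U\leftrightarrow A,\ U\not\leftrightarrow S\}$, $\mathcal B'=\{U\leftrightarrow A,\ U'\not\leftrightarrow S\}$ and $\lambda=\Pr(\mathcal B)$. On $\mathcal E\cap\{U\leftrightarrow A\}$, one cluster $C^*$ meets $U$, $U'$ and $A$. By (b)–(d), both $\mathcal B$ and $\mathcal B'$ then say that $C^*$ misses $S$. So they coincide on $\mathcal E$.

On $\mathcal E$, the event defining $f_A(v)$ implies $v\leftrightarrow U$ and $\mathcal B$. By Lemma 1 and Harris,
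$$\mathrm{Cov}(v\leftrightarrow U,\mathcal B)=\mathrm{Cov}(v\leftrightarrow U,U\leftrightarrow A)-\mathrm{Cov}(v\leftrightarrow U,U\leftrightarrow S)\le3\sqrt{\varepsilon_0}.$$
This gives the first bound.

For the second, obtain $\tilde\omega$ from the live graph $\omega$ by resampling all edges that touch the cluster of $u$. Then $\tilde\omega$ has the law of $\omega$ and is independent of that cluster. Suppose that $u\not\leftrightarrow U'$ in $\omega$. Then $U'\leftrightarrow S$ in $\omega$ implies the same in $\tilde\omega$. Hence
$$\Pr(u\not\leftrightarrow U'\text{ and }U'\not\leftrightarrow S\text{ in }\omega,\ U'\leftrightarrow S\text{ in }\tilde\omega)=\mathrm{Cov}(u\leftrightarrow U',U'\leftrightarrow S)\le3\sqrt{\varepsilon_0},$$
by Lemma 1 and (b).

If also $\omega\in\mathcal E\cap\mathcal B'$, the cluster of $u$ misses $A$, so $U\leftrightarrow A$ survives in $\tilde\omega$. It follows that
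$$\Pr(u\not\leftrightarrow U',\ \mathcal B')\le\Pr(u\not\leftrightarrow U')\Pr(\mathcal B')+4\sqrt{\varepsilon_0}.$$
Subtract this from $\Pr(\mathcal B')$. On $\mathcal E$, the events $u\leftrightarrow U'$ and $\mathcal B'$ put $u$ in $C^*$, which meets $A$ and misses $S$. Finally, $\Pr(\mathcal B')\ge\lambda-\varepsilon_0$. ∎

The third fact will show that few blocks are split or broken.

**Lemma 3.** *Let $Z,X\subseteq V$ and $\beta+2\ell\le1$. Let $\omega$ be a sample and $\omega'$ an independent live graph of strength at most $\beta$. Let $\nu$ be the largest size of a family of paths in $\omega'$ such that*

- *no edge lies on more than two of the paths;*
- *each path is joined to $X$ in $\omega'$;*
- *in $\omega$, both ends of each path are joined to $Z$ at strength $\beta$, but they are not joined to each other at $\beta+\ell$.*

*Then $\mathbb E\nu\le1+O(\ell^{-3}\log^2n)\cdot\mathbb E|Z\cap C_{\beta+2\ell}(X)|$.*

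*Proof.* We raise the strength of $\omega$ from $\beta$ to $\beta+\ell$ in $r=\lceil11\ln n\rceil$ steps of length $\lambda=\ell/r$. We keep disjoint *parts*, each active or retired. Initially the parts are the clusters meeting $Z$, and all are active. Nodes in no part are *free*.

A *link* of an active part $P$ is a path from $P$ to another active part with free interior. Let $m(P)$ be the maximum number of edge-disjoint links in $\omega'$, and let $\bar m(P)$ be its mean over $\omega'$. In each step, first retire parts one at a time while some active part has $\bar m(P)\le\lambda^{-2}$. Then raise the strength by $\lambda$, and grow the active parts to their clusters in the graph without the retired parts. This process is independent of $\omega'$.

*All parts retire.* At the start of a step, edges between free nodes are unexamined. Edges leaving an active part, other than those to retired parts, are known only not to be live yet. After the raise, these edges therefore dominate a copy of $\omega'$ in which edges leaving parts are kept with probability $\lambda$.

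A link has at most two such edges. So each unretired part has, in expectation, more than one edge-disjoint live link. If it has a live link with probability $\pi$, BK bounds that expectation by $\sum_{j\ge1}\pi^j$. Thus $\pi>1/2$, and the expected number of active parts falls by a factor $3/4$ in each step. A part remains active at the end with probability at most $n^{-2}$. Since $\nu\le n^2$, this case contributes at most $1$.

*Charging the paths.* Suppose that all parts retire. Charge each path to the first part $P$ that meets it and retires. At that moment, the two ends of the path lie in different active parts. So the path contains a link of $P$. By Menger's theorem, $P$ is charged at most $2m(P)$ times, and only if $P$ is joined to $X$ in $\omega'$.

Suppose that $P$ has $j$ disjoint links and is joined to $X$. Follow a path from $X$ until it first meets $P$ or one of the links, and continue along that link to $P$. The result is edge-disjoint from $j-1$ links. By BK and summation over $j$, the expected charge to $P$ is at most
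$$2(1+\lambda^{-2})\Pr\nolimits_{\omega'}(P\leftrightarrow X).$$

Each retired part contains its own node $y\in Z$ and lies inside $C_{\beta+\ell}(y)$. Condition on this cluster. If it misses $X$, a path from $X$ needs only one of its boundary edges. The domination used above then gives
$$\mathbb E\Pr\nolimits_{\omega'}\bigl(C_{\beta+\ell}(y)\leftrightarrow X\bigr)\le\ell^{-1}\Pr\nolimits_{\beta+2\ell}(y\leftrightarrow X).$$
Sum over $y\in Z$. ∎

We turn to the candidate structure. One node wakes at most
$$\lceil\log_2 n\rceil\cdot\Gamma Rz_0(1+Rb_0)\le z_0^2\tag{2}$$
nodes per level, since a non-big cluster has fewer than $z_0$ nodes of $N$.

**Lemma 4.** *A candidate structure processes $t$ updates in total time $(n+t)\Psi$. Given $|S|\le k$, it returns $\mathcal C$ in time $k\Psi$.*

*Proof.* For each sample and each strength in $\beta_-+\ell\mathbb Z$ within the interval, keep two dynamic connectivity structures, for $G^0$ and for $H$ (Holm, de Lichtenberg, and Thorup 2001). They take $O(\log^2n)$ amortized time per update. When a phase ends, replay its updates to bring both up to date.

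Their Euler tour trees give a node's cluster, its position in the tour, and the cluster's numbers of nodes and of nodes of $N$. They also list the nodes of $N$ in a cluster. Each answer or listed node takes polylogarithmic time. So the rounds take time $M\Psi$, and the nodes woken by one node are found in time $\Psi$.

To detect broken blocks, label the nodes of $N$ by their clusters in $H$. When a cluster splits, relabel the side with fewer nodes of $N$ and recheck the blocks of the relabelled nodes. A node is relabelled $O(\log n)$ times per structure and phase. So a phase costs $M\Psi$, plus $\Psi$ per update.

Let $P_i$ count the phases of level $i$, and put $c_i=P_iM_{i-1}$. A phase of level $i-1$ adds at most $M_{i-1}$ nodes to its list. Hence
$$P_i\le(1+4\Lambda)P_{i-1}+2\rho t/M_{i-1},\qquad\text{so}\qquad c_i\le5c_{i-1}+2\rho t.$$
Since $c_1\le n+2\rho t$, we get $c_i\le5^L(n+2\rho t)$. The last list has fewer than $k\rho$ nodes, and (2) bounds the rest of $\mathcal C$. ∎

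For Lemmas 5–7, fix a time at which
$$\mathrm{OPT}_{\beta_+}\le ks.\tag{3}$$
The current phase of a level and its input depend only on the updates and the lower levels. Likewise, the input of a round depends only on these and the earlier rounds. After conditioning on them, the round's samples still have their original law.

**Lemma 5.** *The current phase of a given level has overflowed with probability at most $2\delta$.*

*Proof.* We first show that a round rejects at most $|N|/4$ nodes in expectation. Step 4 rejects at most $\delta^{-2}Rz_{j+1}$ nodes per $j$-block. Since $z_{j+1}/b_j=1/\kappa$, it rejects at most $2\Gamma^5|N|/\kappa$ in all.

For step 3, fix $j$, a window $a$, a test sample and a guide sample. For the analysis, draw two independent random sets:

- $Z$ takes each node of $N$ with probability $O(\log n/z_j)$, and each node of $V$ with probability $O(\log n/(\delta^3s))$;
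- $X$ takes each node of $N$ with probability $O(\log n/z_0)$.

Probabilities are capped at $1$. With probability $1-n^{-3}$, every $j$-anchored test cluster at strength $a$ meets $Z$, and every big guide cluster meets $X$.

Each split block supplies a tree path between two offending members. Different blocks occupy disjoint segments of Euler tours, so an edge lies on at most two such paths. Lemma 3 therefore applies in $G^0$, with $\beta=a$.

A node joined to $X$ in $G^0$ is joined to $X\cup Y$ in $G$. By (3) and subadditivity, the spread of $X$ in $G^0$ at strength $\beta_+$ is at most $s(|X|+|Y|+k)$. Also $|Y|+k\le3M/\rho\le|N|/z_0$. Consequently
$$\mathbb E|Z\cap C_{\beta_+}(X)|=O(\delta^{-3}\log^2n)\,|N|/z_j.$$
The expected number of split blocks is thus $O(\Gamma^8|N|/z_j)$. Multiply by $b_j$ and by the at most $\Gamma^4$ choices that we fixed. The result is $O(\Gamma^{12}|N|/\kappa)$, which proves the claim.

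By Markov's inequality, the final $N$ has at most $M'/4$ nodes except with probability $4\Lambda/n^2\le\delta$.

Next fix a round, a window $a$ and two samples, and count the broken blocks. Both offending members of such a block are joined to $Y$ in $H$ at strength $a+\ell$. At most $2T$ of the corresponding tree paths contain a deleted edge. To the others apply Lemma 3 in $H$, with $Z=Y$, $X=V$ and $\beta=a+\ell$. This gives $O(\Gamma^5T)$ blocks in expectation.

Over all choices, broken blocks have $O(\Gamma^9b_0T)\le M/z_0^2$ members in expectation. This number exceeds $M'/4$ with probability at most $\delta$.

The other additions are bounded deterministically. Representatives and loners number $O(\Gamma^4M'/\kappa)\le M'/8$. By (2), $Y$ wakes at most $2Tz_0^2\le M'/8$ nodes. At most $M'/4$ nodes are passed on from $\mathcal N_{i-1}$. The total is at most $M'$. ∎

Now let $(\beta,S)$ be independent of the structure's samples, with $|S|\le k$. Put $A=S\cup\mathcal G$, and let $a$ be the window of $\beta$. Call a round *accurate* if each of the following sample averages is within $\delta$ of its mean.

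- For every node, the frequency with which it is big in $G^0$ at strength $a$, over the test samples and over the guide samples.
- For all $u,v,U,U'$ with $|U|,|U'|\le\delta^{-2}$, the test frequencies in $G$ at strength $\beta$ of four events: $\mathcal E$, $v\leftrightarrow U$, $u\leftrightarrow U'$, and the event defining $f(v)$. Within each sample we average over $\mathcal G$.

There are $n^{O(\delta^{-2})}$ averages. By Hoeffding's inequality and the choice of $R$, all rounds of a level are accurate with probability at least $1-\delta$.

**Lemma 6.** *In an accurate round, let $v\in N$ be steady for $a$ and not woken by $Y\cup S$.*

1. *Suppose that $v$ is not rejected and lies in an unbroken $0$-block of $a$. Then some representative $u$, determined by $v$, that block and the round, has $f(u)\ge(1-\epsilon/L)f(v)-O(\sqrt\delta)$.*
2. *If $v$ is a loner for $a$, then $f(v)$ is within $4\delta$ of its score at strength $a$.*

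*Proof.* (1) Consider a test sample and a steady member $x$ of the $0$-block. The terms big and anchored refer to $G^0$, and for $x$ they do not change within the window. We use two observations.

- (i) If $x$ is not big, its cluster at strength $\beta$ is the same in $G$ as in $G^0$, and it misses $S$. Otherwise $v$ would be woken.
- (ii) Two $j$-anchored steady members of the $j$-block of $v$ are joined in $G$ at strength $\beta$. Indeed, that block is not split and the $0$-block is not broken.

Let $q_j(x)$ be the fraction of test samples in which $x$ is $j$-anchored. It increases with $j$. Since $(1-\epsilon/L)^{w/2}\le\delta/2$, some even $j\le w-2$ satisfies
$$q_j(v)+\delta\ge(1-\epsilon/L)\bigl(q_{j+2}(v)+\delta\bigr).\tag{4}$$
Let $I'\supseteq I$ be the $j$-block and the $(j+1)$-block of $v$. Let $U'$ be the cover of $I'$. Let $U$ be the first $1/\delta$ nodes of the cover of $I$, and let $u$ be the representative of $I$. All nodes of $W=U\cup\{u,v\}$ are eligible in both blocks.

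After $m$ greedy picks, no further pick gains more than $R/m$ samples. Hence each $x\in W$ is $j$-anchored, while no node of $U'$ is, in at most a $\delta^2$ fraction of the samples. Similarly, $v$ is $(j+1)$-anchored, while no node of $U$ is, in at most a $\delta$ fraction.

We now check $\mathcal E$ in the test samples. By (i), a node of $W\cup U'$ that is not $0$-anchored is joined to $A$ with probability at most $\delta^3$ over $\mathcal G$. So, except with probability $2\delta$, all nodes of $W\cup U'$ joined to $A$ are $0$-anchored. Then (ii) gives (d). It also gives (a) and (b), outside a $3\delta$ fraction of the samples.

For (c), let $x\in W$ be joined to $U'$. If $x$ were not $(j+1)$-anchored, then by (i) step 4 would have rejected it when processing $I'$. So it is $(j+1)$-anchored, and (ii) applied to $I$ gives (c). By accuracy, $\Pr(\mathcal E^c)\le6\delta$, averaged over $\mathcal G$.

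Step 4 also shows that $v$ is joined to $U$ only in samples where it is $(j+2)$-anchored. Thus
$$\Pr(v\leftrightarrow U)\le q_{j+2}(v)+\delta.$$
By (ii), the property of the cover $U'$, and the choice of $u$,
$$\Pr(u\leftrightarrow U')\ge q_j(u)-2\delta\ge q_j(v)-2\delta.$$
Combine these bounds with (4). Apply Lemma 2 for each value of $\mathcal G$, and average using the concavity of the square root.

(2) A loner is big in no guide sample. By accuracy and steadiness, it is big in at most a $2\delta$ fraction of the test samples. In the other samples, its cluster at strength $\beta$ is unchanged and misses $S$, as in (i). Steadiness of the score costs a further $\delta$, and accuracy another $\delta$. ∎

**Lemma 7.** *Let $(\beta,S)$ be independent of the structure's samples, with $\beta$ uniform on the grid of Algorithm 2 and $|S|\le k$. The set $S$ may depend on $\beta$. Under (3), every node $v$ satisfies*
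$$\mathbb E\max_{u\in\mathcal C}f(u)\ge(1-\epsilon)\,\mathbb Ef(v)-\eta.$$

*Proof.* We construct nodes $v_i\in\mathcal N_i$ without looking at $S$, starting from $v_0=v$. If $v_{i-1}\in\mathcal N_i$, put $v_i=v_{i-1}$.

Otherwise, barring overflow, some round received $v_{i-1}$ and did not reject it. Moreover, $Y$ does not wake it and none of its blocks is broken. Declare failure if $\beta$ has no window at this level, or if $v_{i-1}$ is not steady for that window. If $v_{i-1}$ lies in a block of the window, take the first such $0$-block and let $v_i$ be the representative from Lemma 6(1). If it is a loner, let $v_i$ be a uniformly random one of the loners kept for the window.

Write $(\beta-\beta_-)/D$ in base $J$. Given the samples, $v_{i-1}$ depends on $\beta$ only through the first $i-1$ digits. The $i$-th digit is uniform and independent of them, and different values give different windows.

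In one sample, each of the $w+2$ monotone properties changes within at most three windows. The score rises by more than $\delta$ in at most $3/\delta$ windows. So the failure probability at level $i$ is at most
$$\bigl(3R(w+2)+3/\delta+2\bigr)/J\le\delta.$$
By (2), $Y\cup S$ wakes at most $3M/z_0\le\delta M'/\kappa$ nodes. A randomly chosen loner is therefore woken with probability at most $\delta$. Its score is at least that of $v_{i-1}$.

Together with Lemma 5, this shows that with probability $1-O(L\delta)$ there is no overflow, inaccuracy, failure or woken random loner. In that case, follow the chain until $S$ wakes its current node or the last level is reached. The final node is in $\mathcal C$. By Lemma 6, each step loses at most a factor $1-\epsilon/L$ and an additive $O(\sqrt\delta)$. The total additive loss is $O(L\sqrt\delta)\le\eta$. ∎

It remains to show that truncating the gains loses little. Let $\mathcal L(t)$ be the expected number of nodes in clusters of size at least $\epsilon s$, at strength $t$.

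**Lemma 8.** *Let $(\beta,S)$ be random with $0<t\le\beta\le1$, and suppose that $\mathbb Ef(x)\le\eta'$ for every node $x$. In an independent sample,*
$$\mathbb E\,\bigl|\{y:|C_t(y)|\ge\epsilon s,\ y\notin C_\beta(S)\}\bigr|\le\frac{2\eta'}\epsilon\bigl(\mathcal L(t)+2\mathcal L'(t)\bigr).$$

*Proof.* Put $V'=V\setminus C_\beta(S)$, and let $\omega$ be a new live graph of strength $t$. Given $V'$, the restriction of $\omega$ to $V'$ has the same law as that of the original sample at strength $t$.

Fix $y$. Let $g$ indicate that its cluster in $\omega$ has size at least $\epsilon s$. Let $F$ indicate that $y\in V'$ and that $\omega$ joins $y$ to $\mathcal G$ within $V'$. Given $V'$ and $\mathcal G$, compute $F$ by exploring the clusters of $\mathcal G$ within $V'$. Averaging over $V'$ and $\mathcal G$, each node is reached with probability at most $\eta'$. So each edge is queried with probability at most $2\eta'$, and $\mathbb EF\le\eta'$.

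The function $g$ does not depend on $V'$ or $\mathcal G$. Russo's formula and $-\ln(1-p_e)\ge p_e$ give $\sum_e\mathrm{Cov}(g,\mathbf 1[e\text{ live}])\le\frac{d}{dt}\mathbb Eg$. By OSSS,
$$\mathbb E[Fg]\le\eta'\,\mathbb Eg+2\eta'\tfrac{d}{dt}\mathbb Eg.$$
A cluster of size at least $\epsilon s$ meets $\mathcal G$ with probability at least $\epsilon/2$. So $\mathbb E[Fg]$ is at least $\epsilon/2$ times the probability that $y$ is counted in the lemma. Sum over $y$. ∎

**Theorem 1.** *On undirected networks with oblivious updates, Problem 1 can be solved with preprocessing time $kn\Psi$, amortized update time $k\Psi$ and query time $k^2\Psi$, where $\Psi$ is as in (1). For fixed $\epsilon$ and $\Delta\ge\exp(-\log^{1/7}n)$, we have $\Psi=n^{o(1)}$.*

*Proof.* The time bounds follow from Lemma 4, with the evaluation samples also stored in connectivity structures.

Fix a query time. Since $1\le\mathrm{OPT}\le n$, the optimum more than doubles across at most $\log_2n$ of the $K$ intervals. So with probability at least $1-\epsilon$,
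$$\mathrm{OPT}_{\beta_+}\le2\,\mathrm{opt},\qquad\text{where }\mathrm{opt}=\mathrm{OPT}_{\beta_0}\ge\mathrm{OPT}_{1-\Delta}.$$
Condition on such an interval. Let $s$ be the power of two with $\mathrm{opt}/(k\mu)\le s<2\,\mathrm{opt}/(k\mu)$. Then (3) holds.

Let $f_j$ be $f$ for $(s,\beta,S_j)$, and put $x_j=\mathbb E\sigma_\beta(S_j)$. We may assume that $x_k\le\mathrm{opt}$. The pair $(\beta,S_j)$ is independent of the samples of index $j$. So with probability $1-\eta$, all estimates in step $j$ have error at most $\eta$. A true marginal gain is at least the truncated gain at every scale. Lemma 7 therefore gives, for every $v$,
$$x_{j+1}-x_j\ge s\bigl((1-\epsilon)\mathbb Ef_j(v)-4\eta\bigr).\tag{5}$$

Consider a step with $j+1\ge\epsilon k$. Sum (5) over steps $0,\dots,j$, and use that $f_j(v)$ decreases in $j$. This gives $\mathbb Ef_j(v)\le2\mu/\epsilon$ for all $v$.

By the mean value theorem for $\ln(\mathcal L+1)$, some $t\in[\beta_0,\beta_-]$ has
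$$\mathcal L'(t)\le(\mathcal L(t)+1)\ln(n+1)/D.$$
Let $m_j$ be the left side of Lemma 8 for $S_j$. That lemma and the choice of $\mu$ give $m_j\le\epsilon(\mathcal L(t)+1)$. Also $\mathcal L(t)\le m_j+x_j$. Hence $m_j\le3\epsilon\,\mathrm{opt}$.

Let $S^*$ be optimal at strength $\beta_0$. Each node of $C_t(S^*)$ lies in $C_\beta(S_j)$, or is counted by $m_j$, or lies in a cluster of size below $\epsilon s$ outside $C_\beta(S_j)$. Therefore
$$\mathrm{opt}\le x_j+m_j+\frac{s}{1-\epsilon}\sum_{v\in S^*}\mathbb Ef_j(v).$$
Substituting (5) and using $4\eta sk\le8\epsilon\,\mathrm{opt}$, we obtain
$$x_{j+1}-x_j\ge\bigl((1-O(\epsilon))\,\mathrm{opt}-x_j\bigr)/k.$$
This holds for at least $(1-\epsilon)k$ steps, so $x_k\ge(1-1/e-O(\epsilon))\,\mathrm{opt}$. Finally $\sigma_1\ge\sigma_\beta$. Rescaling $\epsilon$ completes the proof. ∎

**Corollary 1.** *Consider the symmetric logistic model with fixed $B,d,\epsilon$ and an intercept $\theta_0\in[0,1]$. Each guarantee below can be maintained with amortized update time $k\,n^{o(1)}$ and query time $k^2n^{o(1)}$.*

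1. *For a given $\theta$, using $k$ seeds: $\ \mathbb E\sigma^{\theta,\theta_0}(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}^{\theta,\theta_0}$.*
2. *Using $O(\log^{2d}n)\,k$ seeds: $\ \min_{\theta\in\Theta}\mathbb E\sigma^{\theta,\theta_0}(S)\ge(1-1/e-\epsilon)\,\mathrm{ROB}^{\theta_0}$.*

*For every oblivious update sequence and every time, they hold for all $\theta_0$ outside a set of measure $O(1/\log n)$.*

*Proof.* An edge with linear predictor $z$ has rate $\lambda(z)=-\ln(1-p)=\ln(1+e^z)$. For $z\le Bd+1$,
$$\frac{\lambda'}{\lambda}=\frac{1-e^{-\lambda}}{\lambda}\ge\frac1{1+\lambda}\ge\frac1{Bd+3}.$$
Put $\gamma=\log^{-2}n$ and $\Delta=\gamma/(2Bd+6)$. Lowering the intercept by $\gamma$ then multiplies every rate by at most $1-\Delta$. So Theorem 1, run with $\epsilon/2$, competes with $\mathrm{OPT}^{\theta,\theta_0-\gamma}$.

For (2), take a net of $\lceil Bd/\gamma\rceil^d$ points that has $\ell_1$-radius $\gamma$ in $\Theta$. Run Theorem 1 at each net point with intercept $\theta_0-\gamma$, and return the union of the seed sets. For any $\theta$, the nearest run uses probabilities no larger than those of $(\theta,\theta_0)$. Its benchmark is at least $\mathrm{OPT}^{\theta,\theta_0-3\gamma}\ge\mathrm{ROB}^{\theta_0-3\gamma}$.

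Both optima are nondecreasing functions $\Phi(\theta_0)$ with values in $[1,n]$. Thus
$$\int_0^1\ln\frac{\Phi(\theta_0)}{\Phi(\theta_0-3\gamma)}\,d\theta_0\le3\gamma\ln n.$$
By Markov's inequality, $\Phi(\theta_0-3\gamma)\ge(1-\epsilon/2)\Phi(\theta_0)$ outside a set of measure $O(1/\log n)$. ∎

**Remarks.** **(1)** The exceptional intercepts may depend on the graph at the query time. If $\theta_0$ is drawn independently of the updates, each query is exceptional with probability $o(1)$. **(2)** A constant $\gamma$ in the proof gives a robust solution with $O(k)$ seeds for every $\theta_0$, against the benchmark $\mathrm{ROB}^{\theta_0-3\gamma}$. **(3)** The bounds are asymptotic. The factor $\Psi$ is too large for direct use in practice, and we report no experiments.

## 5 Conclusion

On undirected networks with oblivious updates, a $(1-1/e-\epsilon)$-approximate seed set can be maintained in subpolynomial amortized time per seed. The benchmark is either the optimum at a typical intercept or the optimum with rates scaled by $1-o(1)$. Under SETH, no such result holds for directed networks, even with scaled rates.

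We have not shown that the scaling can be removed at every intercept, or that adaptive updates can be handled. It is also open whether polylogarithmic time is possible, and whether the robust guarantee can be achieved with fewer seeds.
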